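# Convergent Growth under Network Specialization: The Strongly Connected, Unweighted, Loopless Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the specialization model a network grows by copying some of its components and dividing their connections among the copies. Here we ask when two different networks can grow into the same network. For strongly connected unweighted directed networks without loops, and with partial specializations allowed, we show that this happens if and only if the networks have the same spectral radius and the same set of lengths of primitive closed walks. The same two invariants decide whether one such network can be turned into the other by standard specializations and their inverses. The criterion can be tested in polynomial time. For connected simple undirected networks it reduces to equality of the spectral radius and the odd girth. The proof also gives a period-preserving version of the Adler–Marcus theorem in symbolic dynamics.

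## 1. Introduction

Many real networks grow by dividing labor. A subnetwork with several tasks is replaced by copies of itself, each of which keeps only some of the original connections. The *specialization model* of Bunimovich, Smith and Webb [6] describes this type of growth. Bunimovich, Passey, Smith and Webb [5] determined its effect on a network's eigenvalues and eigenvectors. They showed that the spectral radius of a positively weighted network is preserved, and they introduced *partial* specializations.

Apart from its spectral radius, a repeatedly specialized network may look very little like its ancestor. This raises the question of what else is remembered. In particular, when can two unrelated networks grow into the same network?

A version of this question appears in [6], where two graphs are called equivalent if one fixed rule for choosing a base specializes them to the same graph. That notion depends on the rule and concerns a single step. We allow any finite sequence of steps on either side, and give a complete answer for strongly connected unweighted networks without loops. Exactly one thing is remembered besides the spectral radius, namely the set of lengths of the network's primitive closed walks (see Section 3, Theorem 1).

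The closest earlier classifications come from symbolic dynamics. If only single vertices are copied, as in the minimal specialization of [11], the operations are the state splittings of Williams [16]. These preserve the whole nonzero spectrum and much more (see also [10, 14]). At the other extreme, Adler and Marcus [1] showed that entropy and period determine when two irreducible shifts of finite type have a common almost invertible extension. Their maps may send a periodic orbit to a shorter one, which a specialization never does. We show that maps without this defect exist whenever the evident necessary conditions hold (see Section 4, Corollary 4.1).

Several ideas in the proof are borrowed. Eliminating return loops and expanding a series in the factors $1-t^n$ are tools of Boyle, Buzzi and Gómez [4], who can use infinitely many such steps. Our calculus of two-terminal graphs combines Glushkov's construction [9] with identities of Conway [7] (see also [3]). Transferring a computation from a ring to a semiring by adding a large term is an idea found in [8]. Automata with the same generating series are known to be related by coverings [2], but general coverings are not specializations. The main work here is to do without them.

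The paper is organized as follows. Section 2 describes the specialization process and Section 3 states the classification. Section 4 treats a more flexible variant of the process. The main proofs are in Section 5, and Section 6 contains concluding remarks.

## 2. The Specialization Process

All graphs are finite, directed and unweighted. Multiple edges are allowed, as are loops unless we exclude them. We identify isomorphic graphs, and we identify a graph $G=(V,E)$ with its adjacency matrix, so that $G_{ij}$ is the number of edges from $i$ to $j$. Its spectral radius is $\rho(G)$, and its restriction to $S\subseteq V$ is $G|_S$. A *network* is a strongly connected graph with at least one edge.

**Definition 1 (Standard Specialization [5, 6]).** Let $B\subseteq V$ be nonempty. A *component branch* is a sequence
$$v,e_0,C_1,e_1,\dots,C_m,e_m,v' \qquad (m\ge0).$$
Here $v,v'\in B$, the $C_i$ are distinct strongly connected components of $G|_{V\setminus B}$, and each edge leads from the term before it to the term after it. The graph $\mathcal S_B(G)$ is formed from disjoint copies of all branches by identifying the copies of each vertex of $B$.

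**Definition 2 (Elementary Partial Specialization).** Let $C=G|_S$ be strongly connected, where $\emptyset\ne S\subsetneq V$. A single vertex is allowed. Partition the edges entering $S$ into classes. The associated *in-specialization* replaces $C$ by one copy for each class. Each copy receives the entering edges of its class and has its own copy of every edge leaving $S$. An *out-specialization* is defined in the same way with all directions reversed.

We write $G\Rightarrow K$ if $K$ is obtained from $G$ by finitely many in- and out-specializations. If $G\Rightarrow K$ and $H\Rightarrow K$, we call $K$ a *common specialization* of $G$ and $H$.

These are the partial specializations of [5, Section 5] in which the branches through $C$ are grouped by their first or last edge. They are the only partial specializations we use, and they never create loops or multiple edges in a graph that has none.

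They also generate the standard specializations, as in the stepwise procedure of [5]. In-specialize the components of $G|_{V\setminus B}$ in topological order using singleton classes, and then out-specialize all of the copies in the reverse order, again using singleton classes. The component branches do not change, and each copy ends with one entering and one leaving edge. Hence $G\Rightarrow\mathcal S_B(G)$.

**Example 2.1 (A Common Specialization).** We regard an undirected edge as a pair of opposite directed edges. Specializing the undirected 4-cycle over two opposite vertices gives a graph with two hubs and two paths of length two from each hub to each hub. The star with four leaves grows into the same graph. First in-specialize its center using two classes of two edges, and then in-specialize each leaf.

## 3. Common Specializations

A closed walk is *primitive* if it is not a repetition of a shorter closed walk. It may revisit vertices and edges. Let $q_n(G)$ be the number of primitive closed walks of length $n$ with a marked starting point, and let
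$$\Pi(G)=\{n\ge1: q_n(G)>0\}.$$
The *period* of a network is $\gcd\Pi(G)$, and the network is *aperiodic* if its period is 1.

**Theorem 1 (Classification of Networks under Specialization).** *Let $G$ and $H$ be strongly connected unweighted networks without loops. The following are equivalent.*

*(i) $G$ and $H$ have a common specialization.*

*(ii) Some finite sequence of standard specializations takes $G$ to a network $K$ with $H\Rightarrow K$.*

*(iii) There is a finite chain of networks from $G$ to $H$ in which, of any two consecutive terms, one is a standard specialization of the other.*

*(iv) $\rho(G)=\rho(H)$ and $\Pi(G)=\Pi(H)$.*

By part (iii), any quantity that is preserved by all standard specializations of such networks is a function of $\rho$ and $\Pi$. We defer the proof to Section 5 and first give two consequences.

**Corollary 3.1 (Undirected Networks).** *Two connected simple undirected graphs, each with at least one edge, have a common specialization if and only if they have the same spectral radius and the same odd girth. Here bipartite graphs have odd girth $\infty$.*

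*Proof.* The single edge is the only such graph with $\rho=1$. Any other has a vertex with two neighbors. Going back and forth to the first neighbor $j\ge 0$ times and to the second once gives a primitive closed walk of length $2j+2$. If the odd girth is $g<\infty$, adding back-and-forth steps along one edge of a shortest odd cycle gives primitive closed walks of lengths $g,g+2,\dots$. There is no shorter odd closed walk. So $\Pi$ and the odd girth determine each other. ∎

**Example 3.2.** The complete graph $K_4$ and the triangular prism have a common specialization, and so do the Petersen graph and the dodecahedron. The graph $K_4$ and the Petersen graph have none, although both are aperiodic with spectral radius 3.

**Corollary 3.3 (Testing for a Common Specialization).** *For loopless networks, the conditions of Theorem 1 can be decided in polynomial time.*

*Proof.* Cycles are easily recognized, so suppose $G$ is not a cycle and has $n$ vertices and period $p$. We claim that $\Pi(G)$ contains every multiple $N\ge4n^2$ of $p$.

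Fix a simple cycle $\gamma$ of length $\ell$ and a vertex on it. Let $\delta$ be a shortest closed walk at this vertex that uses an edge outside $\gamma$ and has length congruent to $N$ modulo $\ell$. Such walks exist because $p$ divides $N$. Along $\delta$, record the current vertex, the length modulo $\ell$, and whether an outside edge has been used. No record repeats, so $|\delta|<2n^2$. For suitable $j$ the walk $\gamma^j\delta$ has length $N$, and its first half lies in $\gamma$. The first half of a repetition contains all of its edges, so this walk is primitive.

It remains to compute the period and polynomially many $q_k$, which follow from the traces of powers of $G$ by Möbius inversion, and to compare the largest real roots of two integer polynomials. All of this takes polynomial time. ∎

**Example 3.4 (Loops).** Theorem 1 can fail when loops are present. The network $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ is its own only specialization. Its line digraph has the same $\rho$ and $\Pi$ but more vertices, so the two have no common specialization. However, if *every* vertex has exactly one loop, the loops are simply carried along, and the theorem applies after deleting them.

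## 4. Variations of Network Specialization

An in-specialized vertex remembers how its component was entered. It is convenient to allow a more general kind of memory, which is that of the identity-reset automata of Krohn and Rhodes [13].

**Definition 3 (Moves).** Let $G$ be a network. Call the edges in some proper subset of $E$ *carrying*, and give each remaining edge a color. A pair $(v,k)$ is *admissible* if some walk ending at $v$ consists of an edge of color $k$ followed by zero or more carrying edges.

The associated *in-move* produces the graph $G'$ whose vertices are the admissible pairs. For each edge $e$ from $v$ to $v'$ and each admissible $(v,k)$, it has an edge from $(v,k)$ to $(v',k')$. Here $k'=k$ if $e$ is carrying, and otherwise $k'$ is the color of $e$. An *out-move* is defined with all directions reversed. We write $\sim$ for the equivalence relation generated by moves.

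Forgetting colors projects $G'$ onto $G$. A move with no carrying edges is a state splitting. An in-move is *induced* if, for some $S\subsetneq V$, the carrying edges are those of $G|_S$ and all edges ending outside $S$ have one color. Induced out-moves are defined dually. The operations of Definition 2 are the induced moves for which $G|_S$ is strongly connected.

**Lemma 1 (Invariants).** *If a move takes a network $G$ to $G'$, then $G'$ is a network and $\rho(G')=\rho(G)$. Every closed walk of $G$ has a closed lift, and a closed walk of $G'$ is primitive exactly when its projection is. Hence $\Pi(G')=\Pi(G)$ and $q_n(G')\ge q_n(G)$ for all $n$.*

*Proof.* By symmetry we consider an in-move. A walk of $G$ lifts uniquely from each copy of its first vertex. So the number of lifts is positive and bounded, which gives $\rho(G')=\rho(G)$. To reach $(v,k)$ from any vertex, lift a walk that ends with a witness to the admissibility of $(v,k)$. Thus $G'$ is strongly connected.

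A closed walk acts on the colors at its starting vertex either as the identity or as a constant map. It therefore fixes some color, and it fixes every color that one of its powers fixes. The remaining claims follow. ∎

A move on $G$ can be *lifted* to any graph that projects onto $G$, by treating each edge as its projection is treated. Lifts of induced moves are induced.

**Lemma 2 (Moves Commute).** *Suppose two moves take a network $G$ to $G_1$ and $G_2$. Applying the lift of the second move to $G_1$ gives the same graph as applying the lift of the first move to $G_2$.*

*Proof.* Fix a *doubly transitive* walk in $G$, that is, a bi-infinite walk containing every finite walk infinitely often in both directions. An in-move decorates each visit to a vertex with the color of the last colored edge, and an out-move with the color of the next one. The resulting graph consists exactly of the decorated vertices and edges that occur.

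Each finite walk of $G_1$ is forced by some finite walk of $G$, so the decorated walk is doubly transitive in $G_1$. Applying the lifted second move therefore gives the graph of all doubly decorated vertices and edges that occur. This description is symmetric in the two moves. ∎

Repeated use of Lemma 2 shows that two networks joined by a chain of moves and inverse moves can be taken to a common network by moves alone. The same holds for induced moves.

**Theorem 2 (Classification of Networks under Moves).** *Let $G$ and $H$ be networks, possibly with loops. Then $G\sim H$ if and only if $\rho(G)=\rho(H)$ and $\Pi(G)=\Pi(H)$.*

The bi-infinite walks of a network $G$ form its *edge shift* $X_G$. This has entropy $\log\rho(G)$, and $\Pi(G)$ is its set of least periods. A factor map is *almost invertible* if every doubly transitive point has exactly one preimage.

**Corollary 4.1 (Period-Preserving Common Extensions).** *Two irreducible shifts of finite type have the same entropy and the same set of least periods if and only if some irreducible shift of finite type factors onto both by almost invertible maps that preserve the least period of every periodic point.*

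*Proof.* Such maps are finite-to-one [14, Section 9.2]. They therefore preserve entropy, and every periodic point has a periodic preimage. Conversely, present the two shifts as edge shifts of networks. By Theorem 2 and Lemma 2, moves take both to one network. The projections preserve least periods by Lemma 1, and are almost invertible by the proof of Lemma 2. ∎

## 5. A Calculus of Blocks and Proofs

We use three theorems from symbolic dynamics. In each, $G$ and $H$ are networks.

* **Decomposition** ([16]; [14, Section 7.1]). If $X_G$ and $X_H$ are conjugate, then $G$ and $H$ are joined by state splittings and their inverses. In particular $G\sim H$.
* **Embedding** ([12]; [14, Section 10.1]). If $\rho(G)<\rho(H)$ and $q_n(G)\le q_n(H)$ for all $n$, then $X_G$ embeds in $X_H$.
* **Masking** ([15]; [14, Section 10.2]). If $X_G$ embeds in $X_H$, then $G$ is a subgraph of a network whose edge shift is conjugate to $X_H$.

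We also use the Perron–Frobenius theorem. It implies that an aperiodic network with $\rho>1$ has $q_n/\rho^n\to1$, so that its set $\Pi$ is cofinite.

### 5.1. From moves to specializations

**Lemma 3.** *(a) If an induced move with vertex set $S$ takes $G$ to $G'$, then $G\Rightarrow G'$, and $\mathcal S_B(G')=\mathcal S_B(G)$ for $B=V\setminus S$.*

*(b) If any move takes a loopless network $G$ to $G'$, then induced moves take $G$ and $G'$ to a common network.*

*Proof.* We consider in-moves.

(a) In-specialize the components of $G|_S$ in topological order, classifying entering edges by color. An edge from a copy of an earlier component is given the color of that copy. The result is $G'$. Each component branch of $G$ lifts uniquely to a branch of $G'$, and all branches of $G'$ arise in this way.

(b) Without loops, a state splitting can be performed one vertex at a time, and so is a sequence of induced moves. Split each vertex of $G$ according to whether the incoming edge is carrying and, if it is not, according to its color. Let $S$ be the set of new vertices whose incoming edges are carrying. Apply the induced move on $S$ in which an edge entering $S$ has the color of its initial vertex.

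A vertex of the resulting network records a vertex of $G$, the last color seen, and whether the last edge was carrying. This network is also a state splitting of the loopless network $G'$. ∎

*Proof of Theorem 1, assuming Theorem 2.* We saw in Section 2 that (ii) implies (i). Lemma 3(a) shows that (i) implies (iii), and Lemma 1 shows that (iii) implies (iv).

Assume (iv). By Theorem 2, $G$ and $H$ are joined by moves and inverse moves. Every network in this chain is loopless, since $1\notin\Pi(G)$. By Lemmas 3(b) and 2, induced moves take $G$ and $H$ to a common network $K_0$.

It now suffices to prove the following. If $n$ induced moves take $G$ to $K_0$, then $n$ standard specializations take $G$ to some $K$ with $K_0\Rightarrow K$. Let $G_1$ be the result of the first move. By Lemma 3(a), $G_1\Rightarrow\mathcal S_B(G_1)=\mathcal S_B(G)$ for a suitable $B$. By Lemma 2, the other $n-1$ moves lift to induced moves that take $\mathcal S_B(G)$ to some $K_1$ with $K_0\Rightarrow K_1$. Induction on $n$ completes the proof. ∎

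### 5.2. Blocks

A *block* is a graph with a *source*, which has no incoming edges, and a *sink*, which has no outgoing edges. Every other vertex is called *internal* and must lie on a walk from the source to the sink.

We write a block as $x=(c,u,C,w)$. Here $c$ counts the edges from source to sink, $C$ is the graph on the internal vertices, the row vector $u$ counts the edges from the source into $C$, and the column vector $w$ counts the edges from $C$ to the sink. An arbitrary such quadruple denotes the block left after deleting useless vertices. We put $\rho(x)=\rho(C)$ and $\Pi(x)=\Pi(C)$. The series
$$\hat x=c+t\,u(I-tC)^{-1}w$$
counts walks from source to sink by the number of their visits to internal vertices. Its radius of convergence is $1/\rho(x)$.

The block $0$ has no edges, the block $1$ is a single edge, and the block $t$ is a path with one internal vertex. The sum $x+y$ identifies the two sources and the two sinks. The product $xy$ replaces each pair consisting of an edge into the sink of $x$ and an edge out of the source of $y$ by a single edge, with $0x=x0=0$.

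A block is *proper* if $c=0$. For proper $x$ we define
$$x^*=(1,u,C+wu,w),\qquad \langle x\rangle=C+wu .$$
If $x\neq0$, then $\langle x\rangle$ is a network. Every network has this form: choose a vertex, redirect its incoming edges to a sink, and join a source to it. The series of $x+y$, $xy$ and $x^*$ are $\hat x+\hat y$, $\hat x\hat y$ and $1/(1-\hat x)$.

For a graph $D$, let $[D]$ be the matrix of blocks in which $[D]_{ij}$ joins the source to $i$ and joins $j$ to the sink, by one edge each.

Moves on blocks are as in Definition 3, except that only internal edges may be carrying and the source and sink are not copied. As in Lemma 1, moves preserve $\hat x$, $\rho(x)$ and $\Pi(x)$. Let $\mathbb E$ be the set of blocks modulo the equivalence generated by moves. From now on, equality of blocks means equality in $\mathbb E$.

**Lemma 4 (Rules of Calculation).** *Sum, product and star are well defined on $\mathbb E$, and $\mathbb E$ is a semiring. Equal nonzero proper blocks $x,y$ satisfy $\langle x\rangle\sim\langle y\rangle$. Moreover:*

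*(R1) $(c,u,C,w)=c+u[C]w$.*

*(R2) $[D]=tI+tD[D]=tI+[D]Dt$.*

*(R3) $x^*=1+x^*x$ for proper $x$.*

*(R4) $\langle x+y\rangle\sim\langle x^*y\rangle$ for proper $x,y$ with $y\ne0$.*

*Proof.* An in-move on $x$ extends to $x+y$, $xy$, $yx$, $x^*$ and $\langle x\rangle$ as follows. A composite edge ending in $x$ takes the color of its last constituent, and all edges ending outside $x$ take one color. The result is the same expression with $x$ replaced by its move. Out-moves are dual. So the operations are well defined.

Associativity, commutativity of addition, and the rules for 0 and 1 hold for the graphs themselves. To pass from $(x+y)z$ to $xz+yz$, apply the in-move in which the internal edges of $z$ are carrying and the edges entering $z$ are colored according to whether they come from $x$ or $y$. The other distributive law is dual.

For (R1), let all internal edges be carrying. Apply an in-move that remembers the edge from the source, and then an out-move that remembers the edge to the sink.

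For (R2), split $[D]_{ij}$ so that the edge from the source has its own color. This gives $t\cdot(\delta_{ij},u,D,w)$, where $u$ is row $i$ of $D$ and $w$ is the $j$th unit vector. Now apply (R1). The second identity is dual.

For (R3), apply the out-move to $x^*$ in which the edges of $C$ are carrying, the edges of $wu$ have one color, and the edges to the sink have another.

In (R4), the two sides have the same adjacency matrix. ∎

We write $x\le y$ if $y=x+z$ for some $z\in\mathbb E$. This relation is transitive and compatible with sums and products. It implies $\rho(x)\le\rho(y)$ and $\Pi(x)\subseteq\Pi(y)$. For nonzero proper blocks it also implies $\rho\langle x\rangle\le\rho\langle y\rangle$ and $\Pi\langle x\rangle\subseteq\Pi\langle y\rangle$.

Let $x_{\le n}\in\mathbb N[t]$ be the truncation of $\hat x$ at degree $n$. Iterating (R2) in (R1) gives
$$x=x_{\le2N}+t^N\big(uC^N[C]C^Nw\big)t^N. \tag{1}$$
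In particular, if $y\in\mathbb N[t]$ is coefficientwise at most $\hat x$, then $y\le x$.

If $f=(0,u,C,w)\neq0$, then $C$ is a proper subgraph of $\langle f\rangle$, so $\rho(f)<\rho\langle f\rangle$. Also
$$\det(I-t\langle f\rangle)=\det(I-tC)\,(1-\hat f). \tag{2}$$
Thus $\hat f=1$ at $t=1/\rho\langle f\rangle$. The period of $\langle f\rangle$ is the greatest common divisor of the exponents in $\hat f$. It follows that if $\langle f\rangle$ is aperiodic, then $\langle f_{\le n}\rangle$ is aperiodic for large $n$, and $\rho\langle f_{\le n}\rangle\to\rho\langle f\rangle$.

### 5.3. Absorbing and exchanging small blocks

A nonzero proper block $P$ is a *host* if $\langle P\rangle$ is aperiodic and $\rho\langle P\rangle>1$. A block $x$ is *small* for $P$ if $\rho(x)<\rho\langle P\rangle$ and $\Pi(x)\subseteq\Pi\langle P\rangle$. The small blocks form a semiring containing $t$.

**Lemma 5 (Absorption).** *Let $m$ be small for a host $P$, and let $\mu=\rho\langle P\rangle$. There is $\kappa>0$ such that $k\,t^Mm\,t^N\le P^*$ for all sufficiently large $M,N$ and all integers $0\le k\le\kappa\mu^{M+N}$.*

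*Proof.* Let $D=\langle P\rangle$. Say that $D$ *absorbs* a block $x$ if $t^ax\,t^b\le[D]_{ij}$ for some $a,b,i,j$. By (R2),
$$(D^r)_{i'i}\,(D^s)_{jj'}\;t^r[D]_{ij}t^s\le[D]_{i'j'}. \tag{3}$$
For large $r$, all entries of $D^r$ exceed a positive constant times $\mu^r$. By (R1), some entry of $[D]$ is at most $P^*$. It is therefore enough to show that $D$ absorbs $m$. Inequality (3) also shows that a sum of absorbed blocks is absorbed, and (R2) shows that $1$ is absorbed.

*Step 1: Equivalent networks absorb the same blocks.* Suppose an in-move takes $D$ to $D'$, and let $(i,k)$ be a vertex of $D'$. Apply the same move to $[D]_{ij}$, giving the edge from the source the color $k$. By (R1),
$$[D]_{ij}=\sum_l[D']_{(i,k),(j,l)}.$$
So each of $D$ and $D'$ absorbs all the entries belonging to the other, and hence they absorb the same blocks. Out-moves are dual.

*Step 2: If $C$ is a subgraph of $D$, then $[C]_{ij}\le[D]_{ij}$.* Apply the in-move to $[D]_{ij}$ in which the edges of $C$ are carrying, the edge from the source has color 0, and the other edges have color 1. By (R1), the result has $[C]_{ij}$ as a summand, formed by the walks from $(i,0)$ to $(j,0)$.

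*Step 3: For $n\in\Pi(D)$, some network equivalent to $D$ has larger $q_n$, and no smaller $q_j$ for any $j$.* Take a primitive closed walk $\gamma$ of length $n$. Pass to the higher block presentation of $D$, whose vertices are the walks of a large fixed length. This has a conjugate edge shift. Since $\mu>1$, we can arrange that more than $n$ of its vertices have in-degree at least two. Choose one that $\gamma$ does not visit. Give two of its incoming edges different colors, and let all other edges be carrying. The in-move gives every vertex two copies, so $\gamma$ has two closed lifts. Lemma 1 gives the claim.

*Step 4: Embedding.* We may assume $m\ne0$. Let $C$ be the internal graph of $m$, and put $K=\langle mt^L\rangle$. Choose $r<1$ with $\rho(m)<1/r<\mu$. For large $L$ we have $\hat m(r)r^L<1$, and so $\rho(K)<\mu$. A closed walk of $K$ lies in $C$ or has length greater than $L$. Hence $\Pi(K)\subseteq\Pi(D)$ for large $L$.

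Now $q_n(K)\le q_n(D)$ for all but finitely many $n$, and the exceptions lie in $\Pi(D)$. By Step 3, we may replace $D$ by an equivalent network for which there are no exceptions. By the embedding, masking and decomposition theorems, $K$ is a subgraph of a network equivalent to $D$. Steps 1 and 2 show that $D$ absorbs every $[C]_{ij}$. By (R1), it absorbs $m$. ∎

Blocks with the same series need not be equal. For instance, $t^*$ and $(t^2)^*(1+t)$ have different sets $\Pi$. The next lemma is the key step: such differences disappear beside a large enough summand.

**Lemma 6 (Exchange).** *Let $a,b$ be small for a host $P$, with $\hat a=\hat b$. If $\alpha$ and $\omega$ are powers of $t$, then $a+\alpha P^*\omega=b+\alpha P^*\omega$.*

*Proof.* Let $C$ be the disjoint union of the internal graphs of $a$ and $b$.

*Step 1: There is a small $m$ with $a+m=b+m$.* Let $R$ be the ring of differences of the semiring of small blocks. We must show that $a=b$ in $R$.

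Put $\Delta=\det(I-tC)\in\mathbb Z[t]$. By (R2), $(I-tC)[C]=tI$ over $R$, so $\Delta[C]=t\operatorname{adj}(I-tC)$. By (R1), $\Delta a$ is then the image in $R$ of the polynomial $\Delta\hat a$, and likewise for $b$. Thus $\Delta(a-b)=0$.

We claim that $\Delta x=0$ implies $x=0$ in $R$. By (R2), the matrix $I+C[C]$ is a left inverse of $I-tC$. Multiplying $(I-tC)\operatorname{adj}(I-tC)\,x=0$ by it gives $\operatorname{adj}(I-tC)\,x=0$. A diagonal entry of this equation reads $\det(I-tC')\,x=0$, where $C'$ is $C$ with one vertex deleted. The entries of $[C']$ are again small, so the argument can be repeated. When no vertices remain, it gives $x=0$.

*Step 2: The extra summand can be chosen inside $\alpha P^*\omega$.* For a matrix $\xi$ of nonnegative integers, put $z(\xi)=\sum\xi_{ij}[C]_{ij}$. The pairs $(\xi,\eta)$ for which $z(\xi)$ and $z(\eta)$ have the same series are the nonnegative integer points of a rational subspace. By Gordan's lemma, they form a monoid with finitely many nonzero generators $(\xi^s,\eta^s)$. Step 1, applied to each generator, gives a small $m_s$ with $z(\xi^s)+m_s=z(\eta^s)+m_s$. Let $m=\sum_s m_s$.

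Choose $\beta$ with $\rho(C)<\beta<\rho\langle P\rangle$. By (1), for each $N$,
$$a=a_{\le2N}+t^Nz(\xi)t^N,\qquad b=a_{\le2N}+t^Nz(\eta)t^N,$$
where $(\xi,\eta)$ lies in the monoid and has entries $O(\beta^{2N})$. Write $(\xi,\eta)=\sum k_s(\xi^s,\eta^s)$. Then $k=\max k_s=O(\beta^{2N})$, and
$$a+k\,t^Nm\,t^N=b+k\,t^Nm\,t^N.$$
Since $m$ does not depend on $N$, Lemma 5 gives $k\,t^Nm\,t^N\le\alpha P^*\omega$ for large $N$. Adding the complementary summand to both sides proves the lemma. ∎

The following lemma makes the summand $\alpha P^*\omega$ available inside a network.

**Lemma 7 (Exposing a Summand).** *Let $P,a$ be proper blocks and let $\alpha,\omega$ be positive powers of $t$. Put $Q=(P^*\omega)^*(P^*\alpha)^*P^*$. Then*
$$\langle P+\alpha+\omega+a\rangle\sim\big\langle Q(a+\alpha P^*\omega)\big\rangle,\qquad \frac1{\hat Q}=1-\hat P-\alpha-\omega+\frac{\alpha\omega}{1-\hat P}.$$

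*Proof.* Write $S=P^*$. Using (R4) twice, then (R3), and then (R4) again, we have
$$\begin{aligned}
\langle P+\alpha+\omega+a\rangle&\sim\langle S\alpha+S\omega+Sa\rangle\sim\langle(S\alpha)^*(S\omega+Sa)\rangle\\
&\sim\langle S\omega+(S\alpha)^*S(\alpha S\omega+a)\rangle\sim\langle Q(\alpha S\omega+a)\rangle .
\end{aligned}$$
The series identity follows from $1/\hat Q=(1-\hat P-\alpha)(1-\hat P-\omega)/(1-\hat P)$. ∎

### 5.4. Proof of Theorem 2

We need one arithmetic fact.

**Lemma 8 (Quotients of Series).** *Let $\lambda>1$, and let $\mathcal Q$ be the multiplicative group of quotients $\hat x/\hat y$, where $x,y$ are nonzero blocks with $\rho(x),\rho(y)<\lambda$. Then $\mathcal Q$ contains every $\Delta\in1+t\mathbb Z[t]$ that has no zeros in $|t|\le1/\lambda$.*

*Proof.* We use the Banach algebra norm $\|\sum a_nt^n\|=\sum|a_n|\lambda^{-n}$. If $\|\Delta-1\|<1$, write $\Delta=1+x-y$ with $x,y\in t\mathbb N[t]$ and $y(1/\lambda)<1$. Then $\rho(y^*)<\lambda$, and $\Delta$ is the quotient of the series of $1+xy^*$ and $y^*$. In particular $1-t^n\in\mathcal Q$ for all $n\ge 1$.

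In general, write $\Delta=\prod_i(1-\theta_it)$, and choose $\beta$ with $1<\beta<\lambda$ and all $|\theta_i|\le\beta$. There is a formal expansion $1/\Delta=\prod_{n\ge1}(1-t^n)^{e_n}$ with integers $e_n$. Taking logarithmic derivatives gives $\sum_{d\mid n}de_d=-\sum_i\theta_i^n$. By Möbius inversion, $|e_n|\le\beta^n\deg\Delta$, so the product converges in norm.

Truncate the product, and replace each factor $(1-t^n)^{-1}$ by a long partial sum of its geometric series. This gives a polynomial $\chi\in\mathcal Q$ with constant term 1 and $\|\Delta\chi-1\|<1$. By the first case $\Delta\chi\in\mathcal Q$, and hence $\Delta\in\mathcal Q$. ∎

*Proof of Theorem 2.* Necessity is Lemma 1. For sufficiency, let $\lambda$ and $\Pi$ be the common invariants of $G$ and $H$. If $\lambda=1$, both networks are cycles of the same length. So assume $\lambda>1$.

*Step 1: Reduction to aperiodic networks.* Let $p=\gcd\Pi$. Let $G_0$ be the network on one cyclic class of $G$ whose edges are the walks of length $p$. It is aperiodic, with invariants $\lambda^p$ and $\Pi/p$. The shift $X_G$ is conjugate to the edge shift of the $p$-fold subdivision of $G_0$.

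An in-move on a network gives an in-move on its subdivision. In each subdivided edge, let the first $p-1$ edges be carrying and treat the last as the original edge was treated. Out-moves are dual. So $G_0\sim H_0$ implies $G\sim H$, and we may assume $p=1$.

Write $G\sim\langle f\rangle$ and $H\sim\langle g\rangle$. We may assume that $\hat f$ is not a polynomial. Otherwise $\lambda>1$ gives $f=t^n+h$ with $h\ne0$, and (R4) lets us replace $f$ by $(t^n)^*h$. The same applies to $g$.

*Step 2: Making the two series equal.* Put $\varphi=(1-\hat g)/(1-\hat f)$, and express it using (2). By aperiodicity, the only zero of $\det(I-t\langle f\rangle)$ in $|t|\le1/\lambda$ is a simple zero at $1/\lambda$, and likewise for $g$. Cancel the reversed minimal polynomial of $\lambda$ from these two determinants. This shows that $\varphi$ is a quotient of polynomials to which Lemma 8 applies. Hence there are nonzero blocks $m_1,m_2$ with
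$$\hat m_2=\varphi\,\hat m_1,\qquad\rho(m_1),\rho(m_2)<\lambda .$$

We may also assume $\Pi(m_i)\subseteq\Pi$. To arrange this, let each internal vertex record the length of the walk from the source modulo a large integer. This preserves the series and makes the length of every closed walk a multiple of that integer.

Choose $n$ so that $f_{\le n}$ is a host and $\rho\langle f_{\le n}\rangle>\rho(m_1)$. Choose $L>n$ so that $\Pi\langle f_{\le n}\rangle$ contains all integers from $L$ on. Let $\alpha,\omega$ be distinct powers of $t$, of degree greater than $L$, that occur in $\hat f$. By (1), we can write $f=P+\alpha+\omega$ with $f_{\le n}\le P$. A closed walk of $\langle P+\alpha+\omega\rangle$ that is shorter than $L$ lies in $\langle P\rangle$. Thus $P$ is a host with $\Pi\langle P\rangle=\Pi$, and $m_1$ is small for $P$.

By Lemma 5, for all large $N$ we have $\alpha P^*\omega=M_1+z$, where $M_1=t^Nm_1t^N$ and $z$ is a proper block. Lemma 7 and (R4) give
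$$G\sim\langle QM_1+Qz\rangle\sim\langle f'\rangle,\qquad f'=(Qz)^*QM_1 .$$
The series identity in Lemma 7 says that $1/\hat Q-\hat M_1-\hat z=1-\hat f$. Therefore
$$\hat f'=\frac{\hat M_1}{1-\hat f+\hat M_1}.$$

Perform the same construction on $g$ and $m_2$, with the same large $N$. This gives $H\sim\langle g'\rangle$, and in the formula for $\hat g'$ both the numerator and the denominator are multiplied by $\varphi$. Hence $\hat f'=\hat g'$.

We also have $P^*t^d\le P^*M_1\le f'$ for some $d$. Similarly, $g'$ has such a summand for its own host.

*Step 3: Extracting a common host.* Since $1<\rho(f')<\lambda$, we can choose a truncation $F$ of $\hat f'$ that is a host with $\rho\langle F\rangle>\rho(f')$. The set $\Pi\setminus\Pi\langle F\rangle$ is finite. Put
$$y=\sum_{k\in\Pi\setminus\Pi\langle F\rangle}(t^k)^* .$$
This block is small for both hosts of Step 2. By Lemma 5, the block $Y=t^Ny\,t^N$ satisfies $Y\le f'$ and $Y\le g'$ for all large $N$.

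Fix distinct powers $\alpha',\omega'$ of $t$ that occur in $\hat f'$ beyond the degree of $F$, and take $N$ larger than their degrees. Removing $Y$ from $f'$ or $g'$ then leaves a block whose series is coefficientwise at least $F+\alpha'+\omega'$. With $P'=F+Y$, equation (1) gives
$$f'=P'+\alpha'+\omega'+a,\qquad g'=P'+\alpha'+\omega'+b,\qquad\hat a=\hat b .$$

The block $P'$ is a host, and $\Pi\langle P'\rangle\supseteq\Pi\langle F\rangle\cup\Pi(Y)\supseteq\Pi$. Also $\rho(a)=\rho(b)\le\rho(f')<\rho\langle P'\rangle$, and $\Pi(a),\Pi(b)\subseteq\Pi$. So $a$ and $b$ are small for $P'$.

*Step 4: Exchange.* Let $Q'$ be the block of Lemma 7 for $P',\alpha',\omega'$. By Lemmas 7 and 6,
$$G\sim\big\langle Q'(a+\alpha'P'^*\omega')\big\rangle\sim\big\langle Q'(b+\alpha'P'^*\omega')\big\rangle\sim H.$$
This completes the proof of Theorem 2, and with it the proof of Theorem 1. ∎

## 6. Concluding Remarks

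For strongly connected unweighted networks without loops, the spectral radius and the lengths of primitive closed walks are the only invariants of specialization. Two such networks that agree in these respects can grow into the same network, however different their sizes, degrees and remaining eigenvalues.

Three questions remain. First, Theorem 1(ii) uses standard specializations on one side and partial specializations on the other. We do not know whether standard specializations suffice on both sides. Second, although the existence of a common specialization can be decided quickly, our proof gives no useful bound on its size. Third, in a weighted network the weight of each primitive closed walk is preserved along with its length, so a classification of weighted networks will need further invariants.
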